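\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{observation}[theorem]{Observation}
\newcommand{\last}{\operatorname{last}}

\title{Fair Sharing with Ties: The Shapley Value for Ride-Sharing under Partial Priority Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fair Sharing with Ties}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Passengers who share a vehicle from a common origin have to split the cost of the ride. Levinger, Hazon and Azaria showed that the Shapley value of this game can be computed in polynomial time when the drop-offs follow a total priority order.

We extend their theorem to partial priority orders, where every coalition takes its shortest route that respects the priorities. For every fixed $k$, we compute the Shapley value exactly in polynomial time whenever all but $k$ of the passengers are totally ordered. Their theorem is the case $k=0$. The extension is the widest possible for general road networks: on every class of orders that is closed under deleting passengers and has unbounded $k$, the problem is \#P-hard.

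Under standard complexity assumptions, we also determine which of these classes admit a pseudo-polynomial algorithm and, for one-way rides, which admit a fully polynomial randomized approximation scheme. The results on exact computation hold for round trips too.
\end{abstract}

\section{Introduction}

A shared ride is usually cheaper than separate rides, but the passengers must agree on how to pay for it. We consider the last mile setting, in which they board at one place and travel to individual destinations. The Shapley value~\cite{shapley} charges each passenger her average marginal cost. Its definition involves exponentially many coalitions, so an efficient computation has to exploit the way in which coalitions are routed.

Levinger, Hazon and Azaria~\cite{levinger} studied two routing rules. In their \emph{prioritized} problem every coalition follows one total order, and their main theorem computes the Shapley value in polynomial time. In their \emph{non-prioritized} problem coalitions choose their routes freely, and the computation is NP-hard.

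Many priority rules lie between these two. A few passengers may be exempt from the queue, members of one boarding group may be served in any order, or an early arrival may count only if it is early enough. Each of these rules is a partial order. We call the resulting game the \emph{partially prioritized ride-sharing problem}, and we call two passengers \emph{tied} if neither has priority over the other.

The method of~\cite{levinger} writes the Shapley value as a linear combination of the distances, with coefficients that do not depend on the road network. One tie already rules out such a formula, since two tied passengers on a one-way ride go first to whichever destination is nearer. We instead group coalitions according to the optimal costs of their partial routes, and we bound the number of groups.

Three parameters of the order determine the complexity. The \emph{flexibility} $k$ is the least number of passengers whose deletion leaves a total order. The \emph{overlap} $b$ is the largest number such that there are two disjoint sets of $b$ passengers, with every member of one tied to every member of the other. The \emph{width} $w$ is the largest number of pairwise tied passengers. A class of orders is \emph{hereditary} if it is closed under renaming and deleting passengers.

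For $n$ passengers and integer distances, our contributions are the following.
\begin{enumerate}
\item We compute the Shapley value exactly in polynomial time for every fixed $k$, and in pseudo-polynomial time for every fixed $b$ (Theorem~\ref{thm:main}). The case $k=0$ is the polynomial-time result of~\cite{levinger}. Bounded overlap covers, for example, any number of boarding groups of bounded size.
\item We show that neither condition can be relaxed. On every hereditary class with unbounded $k$ the problem is \#P-hard. If $b$ is unbounded, it is \#P-hard even when all distances are at most $4$ (Theorem~\ref{thm:hard}).
\item Our first algorithm uses $n^{2^{O(k)}}$ operations for $k\ge1$. We show that an exponent of $2^{o(k)}$ would allow counting the $r$-cliques of an $N$-vertex graph in time $f(r)N^{r^{o(1)}}$ (Theorem~\ref{thm:clique}).
\item For one-way rides we give a fully polynomial randomized approximation scheme (FPRAS) for every fixed $w$. No hereditary class of unbounded width has one, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:approx}).
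\end{enumerate}
The first three results hold both for one-way rides and for round trips.

\section{Related Work}

With round trips, the empty order gives the traveling salesman game and a total order gives the routing game~\cite{potters}. The airport problem~\cite{littlechild} and the fixed-route game with appointments~\cite{yengin} are related games with an efficiently computable Shapley value. Levinger et al.~\cite{levinger} gave a polynomial formula for routing games as well as for one-way rides, and theirs is the closest work to ours. Amano et al.~\cite{amano} use Shapley payments for capacitated taxis on a line. We know of no earlier study of the Shapley value when routes are constrained by a partial order.

On the negative side, Aziz et al.~\cite{aziz} showed that the Shapley value of traveling salesman games is NP-hard to approximate when the triangle inequality is not required. Ando~\cite{ando} proved \#P-hardness for minimum cost spanning tree games. Our reductions recover sums of marginal costs by adding players and solving a linear system. This interpolation step is standard; see, for example,~\cite{keijzer}.

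Finding a single optimal route under precedence constraints is a classical problem. The recurrence of Bellman, Held and Karp~\cite{bellman,held} takes polynomial time for bounded width; see Colbourn and Pulleyblank~\cite{colbourn}. Beisegel et al.~\cite{beisegel} study this problem with respect to parameters of the order, including its width and its distance to a total order. Balas~\cite{balas} treats orders in which only nearby members of a queue can be exchanged. The Shapley value requires a sum over the optimal routes of all coalitions, and we show that this is hard already for width two.

The idea of grouping coalitions by the table of a dynamic program, and counting the groups by a second dynamic program, was developed for the Shapley value by Bhagat et al.~\cite{bhagat}. Lemma~\ref{lem:count} follows their scheme. What we add is a table for routes which, for fixed $k$, takes polynomially many values however large the distances are.

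Precedence constraints also appear in the work of Faigle and Kern~\cite{faigle} and of Lee et al.~\cite{lee}. There they restrict the order in which players join a coalition, and so they change the solution concept. Here they restrict only the vehicle, and the Shapley value is the usual one.

\section{Preliminaries}

A set $U$ of $n\ge2$ passengers leaves from an origin $o$ in a connected undirected road network with non-negative integer lengths. We write $\delta(u,v)$ for the shortest distance between the destinations of $u$ and $v$, and $\delta(o,u)$ for the distance from the origin. Destinations may coincide. We assume that these distances have been computed, and that they are at most $W$, where $W\ge1$.

The priorities form a strict partial order $\prec$ on $U$. If $u\prec v$, then $u$ is a \emph{predecessor} of $v$ and $v$ is a \emph{successor} of $u$. A \emph{chain} is a totally ordered set, and an \emph{antichain} is a set of pairwise tied passengers. Being tied need not be transitive. The parameters defined above satisfy $b\le k$, since one of the two mutually tied sets must be deleted entirely, and $w\le 2b+1$, since an antichain can be split in half.

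A \emph{route} for $S\subseteq U$ is a listing $s_1,\dots,s_m$ of $S$ in which every passenger appears after her predecessors in $S$. Its one-way length is $\delta(o,s_1)+\sum_{i<m}\delta(s_i,s_{i+1})$, and its cost is this length plus $\rho(s_m)$. Here $\rho(e)=0$ for \emph{one-way rides} and $\rho(e)=\delta(e,o)$ for \emph{round trips}. Unless stated otherwise, our statements apply to both. Let $c(S)$ be the least cost of a route for $S$, with $c(\emptyset)=0$. By the triangle inequality, $c$ is monotone. The Shapley value of $u$ is
\[
\phi(u)=\sum_{S\subseteq U\setminus\{u\}}\frac{|S|!\,(n-1-|S|)!}{n!}\big(c(S\cup\{u\})-c(S)\big).
\]

\section{The Partially Prioritized Ride-sharing Problem}

In this section we give one algorithm and analyze it twice, first in terms of the flexibility and then in terms of the overlap.

\subsection{Notation}

For $A\subseteq U$ and $u\in A$, let
\[
Z_s(A)=\sum_{\substack{S\subseteq A\\|S|=s}}c(S),\qquad
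M_s(u,A)=\sum_{\substack{S\subseteq A\setminus\{u\}\\|S|=s}}\big(c(S\cup\{u\})-c(S)\big).
\]
For non-empty $A$, let $\last(A)$ be the set of members of $A$ that have no successor in $A$, and let $\last(\emptyset)=\{o\}$. Note that $|\last(A)|\le w$. For $e\in\last(A)$, let $F(A,e)$ be the least one-way length of a route for $A$ that ends at $e$, with $F(\emptyset,o)=0$. As in~\cite{bellman,held},
\begin{align}
F(A,e)&=\min_{f\in\last(A\setminus\{e\})}\big(F(A\setminus\{e\},f)+\delta(f,e)\big)\qquad(A\ne\emptyset),\label{eq:F}\\
c(A)&=\min_{e\in\last(A)}\big(F(A,e)+\rho(e)\big).\label{eq:c}
\end{align}

The algorithm scans the passengers according to a \emph{numbering} $u_1,\dots,u_n$, which is a route for $U$. Let $L_j=\{u_1,\dots,u_j\}$, and let $X_j$ be the set of passengers outside $L_j$ who are tied to some member of $L_j$. Thus a passenger outside $L_j\cup X_j$ is a successor of every member of $L_j$. The \emph{lookahead} of the numbering is $\lambda=\max_j|X_j|$. The \emph{profile} of $Q\subseteq L_j$ is the set of triples
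\[
\pi_j(Q)=\big\{\big(T,\,e,\,F(Q\cup T,e)-c(Q)\big):T\subseteq X_j,\ e\in\last(Q\cup T)\big\}.
\]

\subsection{Efficient Computation of the Shapley Value}

We begin by noting that it suffices to compute the sums $Z_s$.

\begin{observation}\label{obs:sums}
For $u\in A\subseteq U$,
\begin{gather*}
M_s(u,A)=Z_{s+1}(A)-Z_{s+1}(A\setminus\{u\})-Z_s(A\setminus\{u\}),\\
\phi(u)=\sum_{s=0}^{n-1}\frac{s!\,(n-1-s)!}{n!}M_s(u,U).
\end{gather*}
\end{observation}
\begin{proof}
The difference $Z_{s+1}(A)-Z_{s+1}(A\setminus\{u\})$ is the total cost of the $(s+1)$-subsets of $A$ that contain $u$. This gives the first identity. The second groups the definition of $\phi(u)$ by coalition size.
\qed
\end{proof}

The next lemma shows that the profile of a coalition holds all that is needed to continue the scan.

\begin{lemma}\label{lem:update}
Let $j<n$, $Q\subseteq L_j$, $I\subseteq\{u_{j+1}\}$ and $Q'=Q\cup I$. Given $j$, $I$ and $\pi_j(Q)$, but not $Q$ itself, we can compute $\pi_{j+1}(Q')$ and $c(Q')-c(Q)$ with $(2^\lambda n)^{O(1)}$ operations.
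\end{lemma}
\begin{proof}
We go over the sets $Y\subseteq X_{j+1}\cup\{u_{j+1}\}$ by increasing size. For each one we find $\last(Q\cup Y)$ and the numbers $F(Q\cup Y,e)-c(Q)$. If $Y\subseteq X_j$, they are listed in $\pi_j(Q)$. Otherwise, some member of $Y$ is a successor of all of $Q$. Moreover, no member of $Y$ is a predecessor of a member of $Q$. Hence $\last(Q\cup Y)=\last(Y)\subseteq Y$. For $e\in\last(Y)$, subtracting $c(Q)$ from both sides of~\eqref{eq:F} expresses the required number through those already found for $Y\setminus\{e\}$.

The numbers for $Y=I$ give $c(Q')-c(Q)$ by~\eqref{eq:c}. Subtracting this difference from the numbers for $Y=I\cup T$, where $T\subseteq X_{j+1}$, gives $\pi_{j+1}(Q')$.
\qed
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that we are given a numbering with lookahead $\lambda$ such that, for each $j$, the subsets of $L_j$ have at most $K$ distinct profiles. Then all Shapley values can be computed with $(2^\lambda Kn)^{O(1)}$ operations on numbers of $O(n\log n+\log W)$ bits.
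\end{lemma}
\begin{proof}
Fix $A\subseteq U$. For each triple $(j,s,\pi)$ that occurs, we store the number $\nu$ of sets $Q\subseteq A\cap L_j$ with $|Q|=s$ and $\pi_j(Q)=\pi$, and the sum $\Sigma$ of their costs. At $j=0$ there is only the empty set, with profile $\{(\emptyset,o,0)\}$ and $(\nu,\Sigma)=(1,0)$.

For each stored triple and each $I\subseteq A\cap\{u_{j+1}\}$, Lemma~\ref{lem:update} gives a new profile $\pi'$ and a cost increase $\gamma$ that are common to all of these $\nu$ sets. We add $(\nu,\Sigma+\nu\gamma)$ to the entry of $(j+1,s+|I|,\pi')$. Every subset of $A\cap L_{j+1}$ is counted exactly once. At $j=n$, the stored sums for size $s$ add up to $Z_s(A)$.

We do this for $A=U$ and for every $A=U\setminus\{u\}$, and apply Observation~\ref{obs:sums}. The bound on the number of bits holds because counts are at most $2^n$ and route costs are at most $(n+1)W$.
\qed
\end{proof}

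It remains to choose the numbering and to bound the number of profiles. For bounded flexibility, the subtraction of $c(Q)$ cancels all but a few of the distances.

\begin{lemma}\label{lem:flex}
We can find in polynomial time a numbering with $\lambda\le k$ for which $K=n^{O((k+1)^2 2^k)}$.
\end{lemma}
\begin{proof}
Find a longest chain $C$, and call the $k$ other passengers \emph{flexible}. For each $x\in C$ in increasing order, list the predecessors of $x$ that are not yet listed, and then $x$. Finally list the remaining passengers. Each batch is listed consistently with $\prec$. In this numbering, everyone listed before a passenger $x\in C$ is a predecessor of $x$. Hence $X_j$ contains only flexible passengers, and $\lambda\le k$.

Let $Q\subseteq L_j$ and $T\subseteq X_j$. Every route for $Q\cup T$, and every route for $Q$, is obtained from the unique route for $Q\cap C$ by inserting at most $k$ passengers one at a time. An insertion changes the one-way length by adding at most two distances and subtracting at most one. Allowing for the return trip in $c(Q)$, we see that $F(Q\cup T,e)-c(Q)$ is a signed sum of at most $6k+1$ distances. It therefore lies in a set of at most $(2(n+1)^2)^{6k+1}$ numbers that does not depend on $Q$.

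Consequently there are $n^{O(k+1)}$ possible triples. Since $w\le k+1$, a profile consists of at most $(k+1)2^k$ triples, and the bound on $K$ follows.
\qed
\end{proof}

\begin{lemma}\label{lem:overlap}
Listing the passengers by non-increasing number of successors gives a numbering with $\lambda\le w(bw+b+1)$.
\end{lemma}
\begin{proof}
We first show that every non-empty set $R\subseteq U$ has a member with at least $|R|-1-b-bw$ successors. We use the fact that a set with no chain of $b+1$ members is a union of $b$ antichains, and so has at most $bw$ members.

Let $x_1\prec\dots\prec x_m$ be a longest chain in $R$. If $m\le b$, then $|R|\le bw$ and the claim is trivial. Otherwise, let $y\in R\setminus\{x_1\}$ be a passenger who is not a successor of $x_1$. Either $y\prec x_{b+1}$, or $y$ is tied to all of $x_1,\dots,x_{b+1}$. The passengers of the first kind contain no chain of $b+1$ members, as it would extend to a chain of $m+1$ members. So there are at most $bw$ of them. By the definition of the overlap, there are at most $b$ passengers of the second kind. Thus $x_1$ has the required number of successors.

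If $u\prec v$, then $u$ has more successors than $v$, so the listing is a numbering. Fix $0<j<n$, and let $R=U\setminus L_j$ and $a\in\last(L_j)$. All successors of $a$ lie in $R$, and $a$ has at least as many successors as any member of $R$. Hence at most $bw+b+1$ members of $R$ are not successors of $a$. Every member of $X_j$ fails to be a successor of some $a\in\last(L_j)$, and there are at most $w$ choices of $a$.
\qed
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
In the partially prioritized ride-sharing problem, with one-way rides or with round trips, the Shapley values of all passengers can be computed exactly with
\begin{enumerate}
\item $n^{O((k+1)^2 2^k)}$ operations, where $k$ is the flexibility, and with
\item $(nW)^{2^{O((b+1)^3)}}$ operations, where $b$ is the overlap.
\end{enumerate}
The operations are on numbers of $O(n\log n+\log W)$ bits. Thus the time is polynomial for every fixed $k$, and pseudo-polynomial for every fixed $b$.
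\end{theorem}
\begin{proof}
The first part follows from Lemmas~\ref{lem:count} and~\ref{lem:flex}. For the second, Lemma~\ref{lem:overlap} and $w\le2b+1$ give $\lambda=O((b+1)^3)$. A profile has at most $w2^\lambda$ triples, and the last entry of a triple is an integer of absolute value at most $(n+1)W$. Hence $K\le(2^\lambda nW)^{O(w2^\lambda)}$, and Lemma~\ref{lem:count} applies.
\qed
\end{proof}

In the first part, the $k$ exceptional passengers may have arbitrary priorities with respect to each other and to the rest. For $k=0$ the closed formula of~\cite{levinger} remains the faster method. The second part applies whenever each passenger is tied to a bounded number of others. Examples are boarding groups of bounded size, and queues in which the $i$-th passenger has priority over the $j$-th exactly when $j-i$ exceeds a fixed constant.

\section{General Priority Orders}

We now show that Theorem~\ref{thm:main} covers every hereditary class that it can be expected to cover. We then examine its exponent, and finally turn to approximation. All \#P-hardness statements refer to polynomial-time Turing reductions.

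\subsection{The Hardness of the Remaining Classes}

We need two tools. The first extracts the sums $M_s$ from Shapley values. To \emph{add $m$ copies} of $u$ is to add $m$ passengers who have the destination of $u$ and the same priorities as $u$ with respect to everyone else. The copies and $u$ form either a chain or an antichain, as we choose.

\begin{lemma}\label{lem:copies}
Let $\phi_m$ be the Shapley value of $u$ after $m$ copies of $u$ are added. From $\phi_0,\dots,\phi_{n-1}$ we can compute all the numbers $M_s(u,U)$ in polynomial time.
\end{lemma}
\begin{proof}
Call $u$ and her copies twins. The cost of a coalition that contains twins does not depend on which twins it contains. Indeed, skipping all but one of them does not lengthen a route, and a single twin can be replaced by any non-empty set of twins, dropped off consecutively, at no cost. So $u$ has marginal cost zero to every coalition that contains a copy, and
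\[
\phi_m=\sum_{s=0}^{n-1}\frac{s!\,(n+m-1-s)!}{(n+m)!}M_s(u,U)=\int_0^1(1-t)^m P(t)\,dt,
\]
where $P(t)=\sum_sM_s(u,U)\,t^s(1-t)^{n-1-s}$. These $n$ linear equations in the unknowns $M_s(u,U)$ are non-singular. If all the integrals vanish, then $P$ is orthogonal to every polynomial of degree less than $n$, including itself, so $P=0$. The polynomials $t^s(1-t)^{n-1-s}$ are linearly independent, so all the unknowns vanish. We solve the system by Gaussian elimination.
\qed
\end{proof}

The second tool allows us to ignore the origin and the triangle inequality. Let $\omega$ assign an integer \emph{weight}, possibly negative, to each unordered pair of passengers. A \emph{step} of a route is a pair of consecutive passengers. Let $h(S)$ be the least total weight of the steps of a route for $S$, with $h(\emptyset)=0$.

\begin{observation}\label{obs:weights}
If all weights have absolute value at most an integer $B\ge1$, there is a road network with $W\le4B$ in which $c(S)-h(S)$ is a known function of $|S|$.
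\end{observation}
\begin{proof}
Take a complete graph with $\delta(u,v)=3B+\omega(u,v)$ and $\delta(o,u)=3B$. All lengths lie in $[2B,4B]$, so they satisfy the triangle inequality. For non-empty $S$, the difference $c(S)-h(S)$ is $3B|S|$ for one-way rides and $3B(|S|+1)$ for round trips.
\qed
\end{proof}

In the reductions we may therefore let $Z_s$ and $M_s$ refer to $h$ instead of $c$. We write $Z=\sum_sZ_s$ and $M=\sum_sM_s$, and $[\cdot]$ denotes the indicator of a condition.

Three families of orders cause all of the hardness. The first consists of the antichains. A \emph{double queue} consists of two chains, with every member of one tied to every member of the other. A \emph{ladder} is a sequence of levels, each being one passenger or two tied passengers, in which every level has priority over all later levels.

\begin{lemma}\label{lem:ramsey}
A hereditary class with unbounded overlap contains all antichains or all double queues. A hereditary class with bounded overlap and unbounded flexibility contains all ladders.
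\end{lemma}
\begin{proof}
If the width is unbounded, the class contains all antichains. If the width is at most $w$, then each of two mutually tied sets of size $b$ contains a chain of at least $b/w$ members. This proves the first statement.

For the second, let $b$ bound the overlap. Deleting a maximal family of disjoint tied pairs leaves a chain, so such a family has at least $k/2$ pairs. Write them as $(p_i,q_i)$. Color each pair of indices $i<j$ by recording which of $p_i,q_i$ are tied to which of $p_j,q_j$. There are $16$ colors and $k$ is unbounded, so Ramsey's theorem gives arbitrarily large monochromatic subfamilies.

Consider such a subfamily with at least $2b+2$ pairs. Its color records no tie, since otherwise its first $b+1$ pairs and its last $b+1$ pairs would supply mutually tied sets of size $b+1$. Now let $\{p,q\}$ and $\{p',q'\}$ be two of its pairs, with $p\prec p'$. Then $q\prec p'$, as otherwise $p\prec p'\prec q$. Both $p$ and $q$ are also predecessors of $q'$, as otherwise $q'\prec p'$. So of any two pairs one lies entirely before the other, and the subfamily is a ladder. Every ladder arises from a long ladder of this kind by deleting passengers.
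\qed
\end{proof}

\begin{lemma}\label{lem:ladder}
Computing the Shapley value on ladders is \#P-hard.
\end{lemma}
\begin{proof}
We reduce from the \#P-hard problem~\cite{simon} of counting the subsets of positive integers $a_2,\dots,a_m$ that have a given sum $t\ge0$. Let $a_1=1+\sum_{j\ge2}a_j$ and $t^*=a_1+t$. The levels are $\{z\},\{p_0,q_0\},\dots,\{p_m,q_m\},\{y\}$. For a parameter $\theta\in\{t^*-1,t^*\}$, set
\begin{gather*}
\omega(q_i,p_j)=a_j,\quad \omega(p_i,p_j)=\omega(q_i,q_j)=t^*+1\qquad(0\le i<j\le m),\\
\omega(z,q_j)=\theta,\quad\omega(p_j,y)=1\qquad(0\le j\le m).
\end{gather*}
All other weights are zero. For $S\subseteq U\setminus\{z,y\}$, let
\[
\Delta(S)=h(S\cup\{z,y\})-h(S\cup\{z\})-h(S\cup\{y\})+h(S).
\]
Then $\sum_S\Delta(S)=M(z,U)-2M(z,U\setminus\{y\})$. Adding a chain of copies of $z$ yields a ladder, so Lemma~\ref{lem:copies} gives us this sum.

We have $\Delta(\emptyset)=0$. Suppose that $S$ contains exactly one passenger of some level. Every route splits at this passenger into two parts that are optimized independently. Only the first part is affected by $z$, and only the second by $y$. Hence $\Delta(S)=0$.

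In the remaining case, $S$ is the union of the levels $\{p_j,q_j\}$ for $j$ in a non-empty set $J$. Let $a(J)=\sum_{j\in J\setminus\{\min J\}}a_j$, and let $I\subseteq\{z,y\}$. The route for $S\cup I$ that always visits $p_j$ before $q_j$ has weight $a(J)$. The route that always visits $q_j$ before $p_j$ has weight $\theta[z\in I]+[y\in I]\le t^*+1$. Every other route has a step of weight $t^*+1$, and no weight is negative. Therefore
\begin{align*}
\Delta(S)&=\min\{a(J),\theta+1\}-\min\{a(J),\theta\}-\min\{a(J),1\}\\
&=[a(J)>\theta]-[a(J)>0].
\end{align*}
Subtracting the sum for $\theta=t^*$ from the sum for $\theta=t^*-1$ counts the sets $J$ with $a(J)=t^*$. By the choice of $a_1$, such a set has $1\in J\setminus\{\min J\}$, and hence also $0\in J$. These sets correspond exactly to the subsets of $a_2,\dots,a_m$ with sum $t$.
\qed
\end{proof}

\begin{lemma}\label{lem:queues}
Computing the Shapley value is \#P-hard on antichains and on double queues, even when $W\le4$.
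\end{lemma}
\begin{proof}
Both families are closed under deleting passengers, and under adding copies of any passenger, as an antichain or as a chain respectively. Since $Z(A)=2Z(A\setminus\{u\})+M(u,A)$, Lemma~\ref{lem:copies} allows us to compute $Z(A)$ for any $A$. We reduce from counting the independent sets of a bipartite graph, which is \#P-hard~\cite{provan}. Let its sides be $P=\{p_1,p_2,\dots\}$ and $Q=\{q_1,q_2,\dots\}$. All weights will lie in $\{-1,0,1\}$, so $W\le4$.

\emph{Antichains.} Let $U=P\cup Q$. Pairs within a side have weight $-1$, edges have weight $0$, and all other pairs have weight $1$. If $S$ is non-empty and lies in one side, then $h(S)=1-|S|$. Otherwise an optimal route changes sides once, along an edge if possible, and $h(S)=2-|S|+[S\text{ is independent}]$. Thus $Z(U)$ determines the number of independent sets.

\emph{Double queues.} We add four passengers and use the chains
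\[
p_1\prec p_2\prec\dots\prec p'\prec p''\qquad\text{and}\qquad q'\prec q''\prec q_1\prec q_2\prec\cdots.
\]
Set $\omega(p',p'')=\omega(q',q'')=-1$ and $\omega(p'',q')=1$. A pair with one member in $P\cup\{p'\}$ and the other in $Q\cup\{q''\}$ has weight $1$, unless it is an edge of the graph. All other weights are zero.

Let $S$ contain the four new passengers. Then $h(S)\ge-2$, and serving the whole first chain before the second shows that $h(S)\le-1$. If $S$ contains an edge $p_iq_j$, then the listing
\[
p_1,\dots,p_{i-1},\ q',q'',\ q_1,\dots,q_j,\ p_i,p_{i+1},\dots,\ p',p'',\ q_{j+1},q_{j+2},\dots,
\]
restricted to $S$, is a route of weight $-2$.

Conversely, a route of weight $-2$ has the steps $p'p''$ and $q'q''$, and no step of weight $1$. If $p'p''$ came first, the first chain would end before the second begins, and $p''q'$ would be a step. So $q'q''$ comes first. The part of the route from $q''$ to $p'$ then has a step from $Q\cup\{q''\}$ to $P\cup\{p'\}$, and this step must be an edge.

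Hence $h(S)=-2+[S\cap(P\cup Q)\text{ is independent}]$. The sum of $h(S)$ over the sets that contain the four new passengers equals $\sum_I(-1)^{|I|}Z(U\setminus I)$, where $I$ ranges over the subsets of these four. It determines the number of independent sets.
\qed
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\mathcal P$ be a hereditary class of priority orders. If its flexibility is unbounded, computing the Shapley value on $\mathcal P$ is \#P-hard. If its overlap is unbounded, this holds even when $W\le4$.

Consequently, unless $\mathrm{FP}=\#\mathrm{P}$, the problem on $\mathcal P$ has a polynomial-time algorithm if and only if the flexibility is bounded, and a pseudo-polynomial algorithm if and only if the overlap is bounded.
\end{theorem}
\begin{proof}
The hardness follows from Lemmas~\ref{lem:ramsey}, \ref{lem:ladder} and~\ref{lem:queues}, and the algorithms are those of Theorem~\ref{thm:main}.
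\qed
\end{proof}

In the non-prioritized problem of~\cite{levinger}, the route of the grand coalition is part of the input. An optimal route is easy to supply in our antichain instances. Thus Lemma~\ref{lem:queues} also strengthens their NP-hardness result to \#P-hardness with distances at most $4$.

\subsection{The Dependence on the Flexibility}

The degree of the polynomial in Theorem~\ref{thm:main} grows exponentially with $k$. To explain this, we show that $O(\log r)$ flexible passengers suffice to test an $r$-clique. They form two teams. An optimal route places the teams in two parts of the chain that carry the same binary code, and so compares numbers that are stored far apart.

\begin{theorem}\label{thm:clique}
For $r\ge2$, the $r$-cliques of an $N$-vertex graph can be counted in time $f(r)N^{O(1)}$, for a computable $f$, given the Shapley values of instances with $k\le4\lceil\log_2(r+1)\rceil+2$ and $n,W\le(rN)^{O(1)}$.
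\end{theorem}
\begin{proof}
Let the vertices be $1,\dots,N$, and assume that there is an edge. Let $\ell=\lceil\log_2(r+1)\rceil\ge2$. A \emph{code} is a number $j\in\{0,\dots,r\}$, with binary digits $j_1,\dots,j_\ell$. The instance depends on a parameter $\tau\in\{0,1\}$, and on a parameter $\varepsilon_{jj'}\in\{0,1\}$ for each ordered pair of distinct $j,j'\in\{1,\dots,r\}$.

\emph{Passengers.} For each $\sigma\in\{1,2\}$ there is a \emph{leader} $x^\sigma$, and there are \emph{followers} $y^\sigma_{i,a}$ for $1\le i\le\ell$ and $a\in\{0,1\}$. These $4\ell+2$ passengers are flexible. The only priorities that involve them are $x^\sigma\prec y^\sigma_{i,a}$.

The other passengers form a chain, which is divided into intervals called \emph{positions}. A coalition is \emph{complete} if it contains all flexible passengers and selects exactly one passenger from each position. A \emph{gap} is a pair of consecutive positions. A \emph{block} of type $\sigma$ and code $j$ consists of $\ell+2$ consecutive positions. Its $\ell+1$ gaps are \emph{owned}, in order, by $x^\sigma,y^\sigma_{1,j_1},\dots,y^\sigma_{\ell,j_\ell}$. Each block has a \emph{value}, which may depend on the selection.

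The chain consists of the following pieces, in this order, with a \emph{guard} position before and after every piece. A position has one passenger unless stated otherwise.
\begin{itemize}
\item For each $1\le j\le r$, a block of type $1$ and code $j$. Its first position has one passenger for each vertex. If vertex $v_j$ is selected, the value is $-v_j$.
\item For each $1\le j<j'\le r$, a piece made of two blocks of type $2$, with codes $j$ and $j'$, where the last position of the first block is the first position of the second. This shared position has one passenger for each ordered pair of adjacent vertices. If $(v_{jj'},v_{j'j})$ is selected, the two values are $v_{jj'}+\varepsilon_{jj'}$ and $v_{j'j}+\varepsilon_{j'j}$, respectively.
\item Two separate blocks of code $0$, one of type $1$ and value $\tau$, and one of type $2$ and value $0$.
\item For each $1\le i\le\ell$, two positions that form the $i$-th \emph{parking gap}.
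\end{itemize}

\emph{Weights.} The weight of a gap means the weight of the pair of passengers selected at its ends. Let $H=(2\ell+2)(N+1)+1$, and number the blocks $1,2,\dots$ along the chain. In block $t$, the first gap has weight $\ell tH$ and every other gap has weight $-tH$. In addition, the value of the block is added to the weight of one of its gaps. If the value depends on a selection, we use the gap next to the position at which it is selected. Parking gaps are \emph{forbidden} pairs. All other pairs within the chain have weight zero.

A pair that involves a flexible passenger is forbidden, except for the following pairs, which have weight zero:
\begin{itemize}
\item the owner of a gap, with any passenger in the two positions of that gap;
\item $y^1_{i,a}$ with the first position of the $i$-th parking gap, and $y^2_{i,a}$ with the second;
\item $y^1_{i,a}$ with $y^2_{i,a}$.
\end{itemize}
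Let $g=O(r^2\log r)$ be the size of a complete coalition, and let $B_0$ bound the absolute values of the weights defined so far, for all values of the parameters. Forbidden pairs get weight $2gB_0+1$. Call a route for a complete coalition \emph{good} if it has no forbidden step. Every good route weighs less than every route that is not good. The bounds on $k$, $n$ and $W$ hold by construction.

\emph{Good routes.} In a good route no flexible passenger is next to a guard. So the flexible passengers appear in runs inside block gaps and parking gaps. Each run is a single passenger or a pair $\{y^1_{i,a},y^2_{i,a}\}$.

Give leaders the index $0$, and give $y^\sigma_{i,a}$ the index $i$. Since $\ell\ge2$, gaps of one piece that are one or two apart have owners of different indices. Consider a run in a block gap. Its first member owns this gap or the previous one, its last member owns this gap or the next one, and the two have the same index. Hence the run consists of the owner of the gap alone.

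The $i$-th parking gap cannot be empty, so it holds $y^1_{i,a_i},y^2_{i,a_i}$ for some bit $a_i$. The passengers placed in blocks are therefore the leaders $x^\sigma$ and the followers $y^\sigma_{i,1-a_i}$. The weight of the route is $E_\tau$ minus its \emph{gain}, where $E_\tau$ is the total weight of all block gaps and the gain is the total weight of the $2\ell+2$ occupied block gaps.

Suppose that $x^\sigma$ is in block $t_\sigma$ and $y^\sigma_{i,1-a_i}$ is in block $t_{\sigma,i}$. The priorities force $t_{\sigma,i}\ge t_\sigma$. The gain is
\[
H\sum_{\sigma=1}^2\sum_{i=1}^{\ell}(t_\sigma-t_{\sigma,i})
\]
plus at most $2\ell+2$ values, each of absolute value at most $N+1$. It is thus negative unless $t_{\sigma,i}=t_\sigma$ for all $\sigma$ and $i$. In that case the route fills one block of each type, both codes have the digits $1-a_1,\dots,1-a_\ell$, and the gain is the sum of the two values. Conversely, any two blocks of different types and the same code give a good route of this form. The blocks of code $0$ give the gain $\tau\ge0$. Therefore, for every complete coalition $S$,
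\[
h(S)=E_\tau-\max\{\tau,\mu\},\qquad\text{where }\ \mu=\max_{j\ne j'}\big(v_{jj'}+\varepsilon_{jj'}-v_j\big).
\]

\emph{Counting.} Since $E_1=E_0+1$, changing $\tau$ from $0$ to $1$ increases $h(S)$ by $[\mu>0]$. So the sums of $h$ over complete coalitions, for the two values of $\tau$, give the number $C_\varepsilon$ of selections in which $v_{jj'}+\varepsilon_{jj'}\le v_j$ for all $j\ne j'$. For integers we have $[v=v']=[v\le v']-[v+1\le v']$. Hence $\sum_\varepsilon(-1)^{\sum\varepsilon_{jj'}}C_\varepsilon$ counts the selections in which $v_{jj'}=v_j$ for all $j\ne j'$. This is $r!$ times the number of $r$-cliques.

It remains to sum $h$ over the complete coalitions. Regard each position and each flexible passenger as a group. The complete coalitions are the sets of size $g$ that meet all $g$ groups. By inclusion--exclusion, the sum is $\sum_I(-1)^{g-|I|}Z_g(A_I)$, where $I$ ranges over the sets of groups and $A_I$ is their union. To find all $Z_s(A_I)$, we start with the flexible members of $A_I$, for which we use exhaustive search, and add the chain members one at a time. Each addition uses Observation~\ref{obs:sums} and Lemma~\ref{lem:copies}, with the copies inserted into the chain. The flexibility of every instance queried is thus at most $4\ell+2$.
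\qed
\end{proof}

It follows that there is no algorithm with running time $f(k)(nW)^{O(1)}$, for computable $f$, unless $\mathrm{FPT}=\mathrm{W}[1]$. Moreover, a running time of $f(k)(nW)^{2^{o(k)}}$ would count $r$-cliques in time $f'(r)N^{r^{o(1)}}$ for a computable $f'$. Already an exponent of $o(r)$ for finding cliques is incompatible with the Exponential Time Hypothesis~\cite{chen}.

\subsection{Shapley Approximation for Bounded Width}

Ladders and double queues have width at most two. We show that for one-way rides their hardness, and that of any class of bounded width, is confined to exact computation. We use permutation sampling~\cite{castro}. As in the analysis of supermodular games by Liben-Nowell et al.~\cite{liben}, the point is to bound every marginal cost by a polynomial multiple of the Shapley value.

\begin{theorem}\label{thm:approx}
For one-way rides and $\varepsilon,\eta\in(0,1/2)$, the value $\phi(u)$ can be approximated within a factor of $1\pm\varepsilon$, with probability at least $1-\eta$, using $n^{O(w)}\varepsilon^{-2}\log(1/\eta)$ operations. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the one-way problem has no FPRAS on any hereditary class of unbounded width.
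\end{theorem}
\begin{proof}
When~\eqref{eq:F} is used to compute $c(S)$, it reaches only subsets $A$ of $S$ that are closed under taking predecessors in $S$. Such a set is determined by $\last(A)$, so $n^{O(w)}$ operations suffice.

Let $L$ be the maximum of $\delta(p,u)$, where $p$ is the origin or a predecessor of $u$. Take an optimal route for a set $S\not\ni u$, and insert $u$ immediately after the last predecessor $p$ of $u$ on it, or after $p=o$ if there is none. By transitivity the result is a route. Its length grows by at most $2\delta(p,u)$. So all marginal costs of $u$ lie in $[0,2L]$.

In a uniformly random permutation of $U$, the set before $u$ is empty with probability $1/n$, and the marginal cost is then $\delta(o,u)$. For a given $p\prec u$, this set is $\{p\}$ with probability $1/(n(n-1))$, and the marginal cost is then $\delta(p,u)$. Hence $\phi(u)\ge L/n^2$. By the Chernoff bound, the average marginal cost over $O(n^2\varepsilon^{-2}\log(1/\eta))$ independent permutations has the required accuracy.

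A hereditary class of unbounded width contains all antichains. Given a graph on $U$, let adjacent passengers be at distance $1$ and other pairs at distance $2$, and let the origin be at distance $1$ from everyone. Then $c(U)=n$ if the graph has a Hamiltonian path, and $c(U)\ge n+1$ otherwise. The Shapley values are non-negative and sum to $c(U)$, so approximating all of them with $\varepsilon=1/(4n)$ distinguishes the two cases.
\qed
\end{proof}

\section{Conclusions}

A total priority order is not necessary for computing the Shapley value of a shared ride efficiently. Among hereditary classes of orders, and under the stated complexity assumptions, exact polynomial time is possible precisely for bounded flexibility, and pseudo-polynomial time precisely for bounded overlap. For one-way rides, an FPRAS exists precisely for bounded width. The exponents in our exact algorithms are large, and we have not evaluated these algorithms experimentally.

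Several questions remain. Our reductions use general road networks, and planar networks may admit further tractable classes. The exponent in the second part of Theorem~\ref{thm:main} is $2^{O(b^3)}$, while Theorem~\ref{thm:clique} gives evidence only against $2^{o(b)}$. Finally, our lower bound on $\phi(u)$ in Theorem~\ref{thm:approx} uses the fact that the vehicle does not return, and we do not know whether round trips of bounded width have an FPRAS.

\end{document}
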